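# When Labels Vouch for Themselves: Exact In-Sample Laws for Eigenvector-Based Noise Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise detector REFINE fits one discriminative eigenvector per class and keeps an example if it aligns best with the eigenvector of its own label. The eigenvectors are fitted on the examples that they then judge, so every label helps to build the evidence in its own favor. We determine this effect exactly when the dimension $d$ is proportional to the sample size $N$ and the uninformative coordinates are Gaussian. The training scores are jointly distributed as the scores of a fresh example, multiplied by explicit factors that depend on the example only through its observed label. This holds for any number of classes, correlated modalities and instance-dependent noise, and it requires no spectral gap. For two classes and purely random labels, the unregularized detector keeps a fraction $\frac12+\frac2\pi\arcsin\sqrt{d/N}$ of the data. No ridge parameter removes the bias, but dividing by the factors does. We also obtain exact precision and recall, and show that the bias can reverse the choice of trusted modality.

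## 1 Introduction

Training labels are often wrong, and a common remedy is to discard examples whose labels look unreliable. FINE [2] ranks the examples of each observed class by their alignment with that class's leading eigenvector. REFINE, due to Zou and Xia [1], changes this in three ways. It uses *discriminative eigenvectors* (DE), which contrast a class with the others. It applies *label agreement* (LA), which compares an example's scores across classes. It also chooses among modalities by *trusted space selection* (TSS).

The guarantees in [1] concern an example that is independent of the eigenvectors, whereas the algorithm scores its own training set. A training example with label $k$ enters the numerator of the quotient that defines the eigenvector of class $k$. It enters the denominator for every other class. It therefore raises its own-class score and lowers its other scores, and these are exactly the scores that LA compares. This leads to our question: *how much of the agreement between a label and the eigenvectors is produced by that label itself?*

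The answer requires the joint law of the training scores along all the eigenvectors. These come from different matrices built from the same data. When labels are very noisy, the eigenvectors also lie at the edge of the spectrum, where no gap is available for a perturbation argument. We avoid perturbing them. We prove an inequality for all tuples of directions, show that the eigenvectors attain equality, and differentiate the inequality.

**Contributions.**

- We find the joint law of all training scores, across classes and spaces (Theorem 2). It holds above, at and below the spectral phase transition.
- We give a correction that reproduces held-out selection with no data splitting, refitting or knowledge of the noise (Theorem 3).
- We derive an arcsine law for random labels and its multiclass form (Theorem 1), exact precision and recall (Theorem 4), and two in-sample failures of TSS (Proposition 5).

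## 2 Related Work

### 2.1 Eigenvector-Based Sample Selection

DE derives from discriminative PCA [3]. Zou and Xia analyze it for two Gaussian classes at the population level [1, Theorems 2–4]. Their estimation bound [1, Theorem 5] vanishes only when $d/N\to0$, and it does not address the reuse of training examples.

### 2.2 In-Sample Projections in High Dimension

For PCA, training scores and predicted scores differ by a constant factor, which can be estimated for outlier eigenvalues [4, 5]. For one label-weighted covariance matrix, message passing describes the training projections when the top eigenvalue is an outlier [6]. These are the closest results known to us. Theorem 2 removes the outlier condition and treats several dependent matrices jointly. Non-outlier eigenvectors of a single sample covariance matrix are studied in [7]. The ridgeless limiting eigenvalues and the transition point below agree with those known for Fisher matrices [8, 9], and we do not claim them as new.

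Our factors have the form of the leave-one-out proximal correction for M-estimators [10]. Asgari, Montanari and Saeed [11] obtain such characterizations for several projections under convex losses, and for nonconvex losses subject to a further landscape condition. Montanari and Zhou [12] bound the Wasserstein distance between training and population projections, sharply for one direction and up to a constant for several. Lemma A.1 is a counterpart for several directions and quadratic test functions that is attained by the DE. Its proof uses a completion of squares in the spirit of Lehner [13], together with intrinsic freeness [14].

## 3 Preliminaries

### 3.1 Problem Formulation

The training set $\mathcal D$ contains $N$ i.i.d. examples. Each has a true label $y\in[K]$, an observed label $\tilde y\in[K]$, and a representation $z^r\in\mathbb R^{d^r}$ for each space $r\in\mathcal R$. We fix $K\ge2$ and the finite set $\mathcal R$, and let $N\to\infty$ with $d^r/N\to\alpha^r\in(0,\infty)$. Limits are in probability. We drop $r$ when only one space is involved.

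**Assumption 1.** We have $z^r=L^r(x^r,g^r)$, where $L^r$ is a deterministic invertible matrix, and:

1. The law of $\zeta=(x,y,\tilde y)$, with $x=(x^r)_r\in\mathbb R^p$, does not depend on $N$. Moreover $\mathbb E\|x\|^2<\infty$, every $\pi_j=\mathbb P(\tilde y=j)$ is positive, and each $x^r$ either has a density or is empty.
2. The vectors $g^r\sim\mathcal N(0,I)$ are jointly Gaussian and independent of $\zeta$.

**Assumption 2.** One of the following holds.

- (a) The ridge parameter is $\epsilon=0$, and $\alpha^r<1-\max_k\pi_k$ for all $r$.
- (b) The ridge parameter $\epsilon>0$ is fixed, and each $L^r$ is a fixed $\sigma>0$ times an orthogonal matrix.

We call $x^r$ the signal and $g^r$ the nuisance. The labels may depend on the signal in any way, and the nuisances of different spaces may have any correlation. In case (a), the matrices $L^r$ are arbitrary and unknown. Each space of the Gaussian model in [1] has this form.

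### 3.2 REFINE: A Recap

Let $\hat\pi_j$ be the proportion of examples with observed label $j$, and let $A_j$ be the average of $z_iz_i^\top$ over them. Let $f_k$ be the top eigenvector of $A_k$. The weights $\gamma_{kj}\propto f_k^\top A_jf_k$, for $j\ne k$, are normalized to sum to one, and $B_k=\sum_{j\ne k}\gamma_{kj}A_j$. The DE $u_k$ is a unit vector attaining

$$\lambda_k=\max_{u}\frac{u^\top A_ku}{u^\top(B_k+\epsilon I)u}.$$

All eigenvectors are chosen as measurable functions of the class matrices.

LA retains an example with label $k$ if $|u_k^\top z|>|u_l^\top z|$ for all $l\ne k$. To compare spaces $r$ and $s$ for class $k$, TSS computes the DE of the two-dimensional data $(u_k^{r\top}z_i^r,\,u_k^{s\top}z_i^s)$. The space whose coefficient has the larger magnitude wins. These comparisons determine a trusted set $\mathcal R_k$. An example with label $k$ is retained if it passes LA in some space of $\mathcal R_k$.

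### 3.3 Limitations of the Population Analysis

Suppose the labels are uniform and independent of the features. A fresh example then passes LA with probability $1/K$. Training examples behave differently. For $\alpha<1$, write $t_0=\sqrt{\alpha/(1-\alpha)}$.

**Theorem 1 (Agreement with Random Labels).** *Let $z\sim\mathcal N(0,\sigma^2I_d)$ be independent of a uniform label $\tilde y$, and let Assumption 2 hold. The fraction of training examples retained by LA converges to*

$$\mathbb P\Big(\kappa|\xi_1|>\max_{2\le j\le K}|\xi_j|\Big),\qquad \xi\sim\mathcal N(0,I_K),$$

*for a constant $\kappa\ge1+\sqrt{K\alpha}$. If $\epsilon=0$, then*

$$\kappa=\frac{1+t_0\sqrt{K-1}}{1-t_0/\sqrt{K-1}}.$$

*If also $K=2$, the retained fraction converges to $\frac12+\frac2\pi\arcsin\sqrt\alpha$.*

> **Remark 1.** For two classes and $\epsilon=0$, LA confirms about 70% of random labels when $N=10d$, and five in six when $N=4d$. For $K=101$, $d=256$ and $N=60{,}000$, sizes comparable to an experiment in [1], the limit formula gives the own-class score an advantage $\kappa^2>2.7$ for every ridge parameter.

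## 4 Method

### 4.1 Self-Influence Factors

Fix a space and a class $k$. Put

$$w_{kk}=-\frac1{\hat\pi_k},\qquad w_{kj}=\frac{\lambda_k\gamma_{kj}}{\hat\pi_j}\quad(j\ne k),\qquad \mu_k=\frac{\lambda_k\epsilon}{\sigma^2},$$

with $\mu_k=0$ in case (a). In case (b), $\sigma^2$ may be replaced by its consistent estimate $\operatorname{tr}A_k/d$. Consider the convex function

$$\psi_k(q)=\sum_{j}\frac{\hat\pi_j}{1+qw_{kj}}-\mu_kq,\qquad 0\le q<\hat\pi_k.$$

**Definition 1 (Self-Influence Factors).** Let $q_k$ be the smallest solution of $\psi_k(q)=1-d/N$, or the minimizer of $\psi_k$ if there is no solution. Define

$$c_{kj}=\frac1{1+q_kw_{kj}}.$$

These factors are computable from the data, and $c_{kk}\ge1\ge c_{kj}$ for $j\ne k$.

### 4.2 Theoretical Analysis of the Training Scores

Normalize the projections as $h_k^r=u_k^{r\top}z^r/\|L^{r\top}u_k^r\|$, and collect them in $h=(h_k^r)_{k,r}$. Write $h_i$ for this vector on training example $i$. Let $C_j$ be the diagonal matrix with entries $(c_{kj}^r)_{k,r}$.

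**Theorem 2 (Training Scores Are Rescaled Fresh Scores).** *Under Assumptions 1 and 2, for every bounded Lipschitz function $\varphi$,*

$$\frac1N\sum_{i=1}^N\varphi(\zeta_i,h_i)-\mathbb E\big[\varphi(\zeta,C_{\tilde y}h)\mid\mathcal D\big]\longrightarrow0,$$

*where the expectation is over a fresh example. The same holds for the second moments $\varphi=\mathbf 1\{\tilde y=j\}hh^\top$.*

> **Remark 2.** Clean and mislabeled examples of one observed class receive the same factor. Ranking by the own-class score within that class therefore separates them asymptotically as well on training data as on fresh data. The bias appears when scores are compared across classes or spaces.

### 4.3 Calibrated Sample Filtering

**Algorithm 1 (Calibrated REFINE).**

1. Compute $u_k^r$, $\lambda_k^r$ and $\gamma_{kj}^r$ as in REFINE.
2. Compute $c_{kj}^r$ by Definition 1.
3. Divide each training projection $u_k^{r\top}z_i^r$ by $c^r_{k\tilde y_i}$.
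4. Run TSS and LA on the divided projections.

**Theorem 3 (Calibration Reproduces Held-Out Selection).** *Under Assumptions 1 and 2, take any data-dependent trusted sets. For all $j,k$,*

$$\frac1N\#\{i:y_i=j,\ \tilde y_i=k,\ i\text{ is retained after calibration}\}-\mathbb P(y=j,\ \tilde y=k,\ \text{retained}\mid\mathcal D)\longrightarrow0.$$

*The probability refers to a fresh example, judged by ordinary LA with the same eigenvectors and trusted sets.*

> **Remark 3.** The extra cost is one scalar convex problem per eigenvector. By Theorem 2, calibration also restores the held-out second moments used by TSS. It removes a bias toward the observed label, so it need not increase the F1 score.

## 5 Exact Performance in the Binary Model

We specialize to the model of [1] with balanced classes and symmetric noise. The label $y=\pm1$ is uniform and is flipped independently with probability $\eta<1/2$. The representation is

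$$z=\cos(\theta/2)\,e_1+y\sin(\theta/2)\,e_2+\mathcal N(0,\sigma^2I_d),\qquad 0<\theta\le\pi/2.$$

We take $\epsilon=0$ and $\alpha<1/2$. Put $\rho=1-2\eta$, $\tau=\eta/(1-\eta)$, and

$$m_1=\frac{\cos(\theta/2)}{\sqrt{\cos^2(\theta/2)+\sigma^2}},\qquad m_2=\frac{\sin(\theta/2)}{\sqrt{\sin^2(\theta/2)+\sigma^2}},\qquad\beta=\rho m_1m_2.$$

### 5.1 Precision and Recall

**Theorem 4 (Exact Precision and Recall).** *Let*

$$t=\min\Big\{t_0,\frac{t_0^2}{\beta}\Big\},\qquad\omega^2=\frac{(1-t_0^2/\beta^2)_+}{1-t_0^2}.$$

*Let $X_i\sim\mathcal N(\omega m_i,\,1-\omega^2m_i^2)$, $i=1,2$, be independent, and define*

$$F(s)=\mathbb P\big((X_1+sX_2)(X_2+sX_1)>0\big).$$

*On the training set, LA satisfies*

$$\mathrm{Recall}\to F(t),\qquad\mathrm{Precision}\to\frac{F(t)}{F(t)+\tau(1-F(-t))}.$$

*After calibration, the same formulas hold with $F(\pm t)$ replaced by $F(0)$.*

> **Remark 4.** If $\beta\le t_0$, then $\omega=0$. The precision equals the base rate $1-\eta$, and clean and mislabeled examples are both retained at the arcsine rate. With 40% noise this happens whenever $2<N/d\le26$, however well the classes are separated. LA then confirms more than 62% of the labels while detecting nothing.

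### 5.2 Trusted Space Selection

At the population level, TSS always prefers the space with the larger class angle [1, Theorem 3]. This can fail on the training set.

**Proposition 5 (In-Sample Reversals).** *Let spaces $r$ and $s$ be conditionally independent given $y$. The following hold with probability tending to one.*

1. *Let $\eta=2/5$. Let $r$ follow the binary model with $\alpha^r=1/101$, and let $s$ be isotropic Gaussian noise with $\alpha^s=1/50$. Then $s$ wins, for every $\theta^r$ and $\sigma$. After calibration, $r$ wins whenever $\omega^r>0$.*
2. *There are two binary models with equal dimension, equal $\sigma$ and $\theta^r>\theta^s$ for which $s$ wins. After calibration, $r$ wins.*

## 6 Conclusion

A label's influence on its own verdict is an explicit multiplicative factor, which can be computed and removed. Our analysis is asymptotic and assumes Gaussian nuisance coordinates. Like the theory in [1], it treats the representation as fixed. Any further bias from training the encoder on the same labels is not covered.

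## Appendix A Theoretical Analysis

### A.1 Two Lemmas

We use latent coordinates. A direction $u=(u',u'')$ in space $r$ has score $u'^\top x+u''^\top g^r$. From now on, $u_k$ denotes the unit vector $L^\top u_k/\|L^\top u_k\|$. When several spaces are considered, its signal part is padded with zeros. When one space is considered, $x$ means $x^r$.

Take a list $U=(u_1,\dots,u_m)$, with $u_a$ in space $r(a)$ and with score vector $h\in\mathbb R^m$. Its training and fresh second moments are

$$\hat M_j=\frac1N\sum_{\tilde y_i=j}h_ih_i^\top,\qquad M_j=U'^\top\Sigma_jU'+\pi_j\Gamma.$$

Here $U'$ has columns $u_a'$, $\Sigma_j=\mathbb E[\mathbf 1\{\tilde y=j\}xx^\top]$, and $\Gamma$ is the covariance of $(u_a''^\top g^{r(a)})_a$. Within one space, $\Sigma_j\succ0$ because the signal has a density.

We use two published results.

**Fact 1** [14, Theorem 2.1]. Let $X=X_0+\sum_eg_eX_e$, with self-adjoint $n\times n$ coefficients and i.i.d. standard Gaussian $g_e$. Let $X_{\rm free}=X_0\otimes1+\sum_eX_e\otimes s_e$, where $(s_e)$ is a free semicircular family. Put

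$$\sigma_X^2=\Big\|\sum_eX_e^2\Big\|,\qquad v_X^2=\sup_{\|M\|_F\le1}\sum_e|\operatorname{tr}X_eM|^2.$$

With probability at least $1-e^{-s^2}$, every eigenvalue of $X$ lies within $C\{(v_X\sigma_X)^{1/2}(\log n)^{3/4}+v_Xs\}$ of the spectrum of $X_{\rm free}$. Here $C$ is universal.

We use the standard realization $s_e=\ell_e+\ell_e^*$, where $\ell_e^*\ell_f=\delta_{ef}$.

**Fact 2** [15]. Let $G_j$ be independent $N_j\times n$ standard Gaussian matrices, with $N_j/N\to\pi_j$ and $n/N\to\alpha$. For real $w_j$ and $\mu$, the spectral distribution of $\sum_jw_jG_j^\top G_j/N+\mu I$ converges to a law $\nu$. For $\operatorname{Im}z>0$, the function $q=\alpha\int(s-z)^{-1}d\nu(s)$ satisfies

$$\frac\alpha q=\mu-z+\sum_j\frac{\pi_jw_j}{1+qw_j}.$$

**Lemma A.1 (A Uniform Inequality).** *Fix $m$, the spaces $r(a)$, a matrix $Q=\operatorname{diag}(q_a)\succ0$, and symmetric $m\times m$ matrices $W_j\succ-Q^{-1}$. Put $V_j=W_j(I+QW_j)^{-1}$. Uniformly over lists with $\|u_a\|\le1$,*

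$$\Phi(W):=\sum_j\operatorname{tr}(W_j\hat M_j-V_jM_j)+\sum_a\frac{\alpha^{r(a)}}{q_a}\|u_a''\|^2\ \ge\ -o_P(1).$$

*Proof.* Condition on the $\zeta_i$, whose class proportions and second moments converge. Write $g^{r(a)}=J_a^\top g$, where $g$ is standard Gaussian and $J_a$ has $n_a$ orthonormal columns.

The linear map $Y:U\mapsto(h_i/\sqrt N)_i$ has the form $Y_0+\sum_eg_eY_e$. Here $e=(i,b)$ indexes coordinate $b$ of $g_i$, and

$$Y_{(i,b)}U=N^{-1/2}\,e_i\otimes\big((J_au_a'')_b\big)_a.$$

The norm of $Y$ is bounded with probability tending to one. After an arbitrarily small perturbation, we may therefore assume that each $W_j$ is invertible.

Let $\mathbb W=\bigoplus_iW_{\tilde y_i}$ and $\mathbb V=\bigoplus_iV_{\tilde y_i}$. Let $D$ be the matrix of the quadratic form $\sum_an_a\|u_a''\|^2/(Nq_a)$. Up to $o(1)$, $\Phi$ is the quadratic form of

$$H=Y^\top\mathbb WY+\Omega,\qquad\Omega=D-\mathbb E[Y^\top\mathbb VY].$$

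*Step 1: the free model.* Split $Y_{\rm free}=\mathsf C+\mathsf A$, where

$$\mathsf C=Y_0\otimes1+\sum_eY_e\otimes\ell_e,\qquad\mathsf A=\sum_eY_e\otimes\ell_e^*.$$

Since $V_j=Q^{-1}-Q^{-1}(Q^{-1}+W_j)^{-1}Q^{-1}$, completing the square gives

$$(h+f)^\top W_j(h+f)+f^\top Q^{-1}f\ge h^\top V_jh\qquad\text{for all }h,f.$$

Hence

$$Y_{\rm free}^*\mathbb WY_{\rm free}+\mathsf A^*(I_N\otimes Q^{-1})\mathsf A\succeq\mathsf C^*\mathbb V\mathsf C.$$

The operator $\mathsf A$ is block diagonal in $a$, and its blocks satisfy $\mathsf A_a\mathsf A_a^*=(n_a/N)I$. They act only on nuisance coordinates, so the second term is at most $D$.

On the right, $\mathsf C^*\mathbb V\mathsf C=\mathbb E[Y^\top\mathbb VY]\otimes1+\mathsf T+\mathsf T^*$, where $\mathsf T=\sum_eY_0^\top\mathbb VY_e\otimes\ell_e$. Moreover,

$$\|\mathsf T\|^2=\sup_{\|U\|=1}\sum_e\|Y_0^\top\mathbb VY_eU\|^2\le\frac{\|\mathbb V\|^2}{N^2}\sum_i\|x_i\|^2=O(1/N).$$

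Thus $H_{\rm free}:=Y_{\rm free}^*\mathbb WY_{\rm free}+\Omega\succeq-o(1)$.

*Step 2: transfer.* Fix $\delta>0$. For $s\ge\delta$, let

$$X(s)=\begin{pmatrix}\Omega+sI&Y^\top\\Y&-\mathbb W^{-1}\end{pmatrix}.$$

Its Schur complement is $H+sI$. By Step 1 and block inversion, $\|X(s)_{\rm free}^{-1}\|\le C_\delta$ for large $N$, uniformly in $s\ge\delta$.

The formula for $Y_e$ gives $\sigma_X=O(1)$ and $v_X^2\le2m/N$. By Fact 1, for each fixed $s$, we have $\|X(s)^{-1}\|\le2C_\delta$ with probability tending to one. Since $X(s)$ is 1-Lipschitz in $s$, a finite net shows that it is invertible on any fixed interval $[\delta,C]$. As $\|H\|$ is bounded, $H\succeq-\delta I$ with probability tending to one. ∎

For the second lemma, fix one space. Let $\hat S_j=N^{-1}\sum_{\tilde y_i=j}(x_i,g_i)(x_i,g_i)^\top$. For $\mu\ge0$ and $w\in\mathbb R^K$ with $\min_jw_j<0$, put $\bar q=1/|\min_jw_j|$ and

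$$H(w,\mu)=\sum_jw_j\hat S_j+\mu I,$$

$$\psi(q)=\sum_j\frac{\pi_j}{1+qw_j}-\mu q,\qquad T(q)=\sum_j\frac{w_j\Sigma_j}{1+qw_j}+\mu I.$$

Call $(w,\mu)$ *admissible* if $\psi=1-\alpha$ has a root in $(0,\bar q)$ and $T\succeq0$ at the smallest such root.

**Lemma A.2 (Positivity Forces Admissibility).** *If $(w,\mu)$ is not admissible, there is $\delta_0>0$ such that $\lambda_{\min}(H(w,\mu))\le-\delta_0$ with probability tending to one.*

*Proof.* The nuisance block of $H(w,\mu)$ has the limit law $\nu$ of Fact 2. If $\nu$ charges $(-\infty,0)$, we are done.

Otherwise, define $q(\delta)=\alpha\int(s+\delta)^{-1}d\nu(s)$ for $\delta>0$. Letting $z\to-\delta$ in Fact 2 shows that $q(\delta)$ is not a pole of $\psi$, and that

$$\psi(q(\delta))=1-\alpha+\delta q(\delta).$$

The function $q(\delta)$ is continuous and decreasing, and it vanishes at infinity. It therefore stays below $\bar q$. As $\delta\downarrow0$, it increases to some $q_*$. Since $\psi\to\infty$ at $\bar q$, we have $q_*<\bar q$. The displayed identity shows that $q_*$ is the smallest root of $\psi=1-\alpha$.

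By non-admissibility and continuity, there are a unit vector $v$ and a small $\delta>0$ with $v^\top T(q)v<0$ at $q=q(\delta)$. Put $c_j=1/(1+qw_j)$.

Within class $j$, rotate the rows so that the vector $(v^\top x_i)_i$ becomes $\sqrt N b_je_1$. Then $b_j^2\to v^\top\Sigma_jv$, and the rotated nuisance rows remain i.i.d. Gaussian. Call the first row $\xi_j$, and call the matrix of the other rows $G_j$. With $H_0=\sum_jw_jG_j^\top G_j/N+\mu I$ and $u=(v,u'')$,

$$u^\top H(w,\mu)u=\sum_jw_j\big(b_j+\xi_j^\top u''/\sqrt N\big)^2+u''^\top H_0u''+\mu.$$

Let $R=(H_0^++\delta I)^{-1}$, where $H_0^+$ is the positive part of $H_0$. Then $\|R\|\le1/\delta$, $H_0\preceq R^{-1}$ and $\operatorname{tr}R/N\to q$. By independence, $\xi_j^\top R\xi_l/N\to q\mathbf 1\{j=l\}$.

Choose $u''=-N^{-1/2}R\sum_jw_jc_jb_j\xi_j$. Its norm is bounded with probability tending to one, and

$$u^\top H(w,\mu)u\le\sum_j(w_jc_j^2+qw_j^2c_j^2)b_j^2+\mu+o_P(1)=v^\top T(q)v+o_P(1).\qquad∎$$

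### A.2 Proof of Theorem 2

The vector $u_k$ is a null vector of the positive semidefinite matrix

$$H(w_k,\mu_k)=L^{-1}\big[\lambda_k(B_k+\epsilon I)-A_k\big]L^{-\top}.\tag{1}$$

*Step 1: boundedness.* The bounds in this step hold with probability tending to one. Given the $\zeta_i$, the vector $f_k$ is independent of the nuisance in each class $j\ne k$. Its unit latent version $f$ therefore satisfies

$$f^\top\hat S_jf=f'^\top\Sigma_jf'+\pi_j\|f''\|^2+o_P(1).\tag{2}$$

Thus the weights $\gamma_{kj}$ are bounded away from zero.

In case (a), apply Lemma A.1 with $m=1$, $W_j=\mathbf 1\{j\ne k\}$, and $q$ so large that $(1-\pi_k)/(1+q)>\alpha/q$. It shows that $\sum_{j\ne k}\hat S_j$ is uniformly positive definite, so $\lambda_k$ is bounded. In case (b), $\lambda_k\le\|A_k\|/\epsilon$ is bounded.

*Step 2: limit points.* Let $U$ list all the DE, followed by the $p$ signal coordinate directions. To each signal direction assign $w=0$, $\mu=0$, $q=1$ and $c=1$.

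By Lemma A.2, each non-admissible pair has a neighborhood containing no $(w,\mu)$ with $H(w,\mu)\succeq0$, with probability tending to one. Countably many such neighborhoods cover the non-admissible pairs. We also use Lemma A.1 for a countable dense set of $(Q,W)$.

Every subsequence has a further subsequence on which these statements and those of Step 1 hold almost surely in the limit. Fix such an outcome. Pass to a subsequence on which all $w_a$, $\mu_a$, $U'$, $\Gamma$ and $\hat M_j$ converge, and call the result a *limit point*. A continuous relation valid at every limit point holds up to $o_P(1)$.

At a limit point, the pair $(w_a,\mu_a)$ of each DE is admissible by (1). Let $q_a>0$ be its smallest root. The value in Definition 1 converges to $q_a$, for the following reason. The empirical function and its derivative converge locally uniformly to $\psi$ and $\psi'$. By strict convexity, $\psi>1-\alpha$ and $\psi'<0$ to the left of $q_a$. Just to its right, either $\psi<1-\alpha$ or $\psi'>0$. In particular,

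$$c_{kk}>1\ge c_{lk}>0\qquad(l\ne k).\tag{3}$$

*Step 3: equality and differentiation.* Put $Q=\operatorname{diag}(q_a)$. By continuity, $\Phi(W)\ge0$ at the limit point for all $W_j\succ-Q^{-1}$.

Take $W_j^0=\operatorname{diag}(w_{aj})_a$. By (1), $\sum_j\operatorname{tr}W_j^0\hat M_j=-\sum_a\mu_a$. For each DE, the root equation gives $\sum_j\pi_jw_{aj}c_{aj}=\alpha^{r(a)}/q_a-\mu_a$. The nuisance terms therefore cancel. Writing $T_a$ for the matrix $T$ of the DE $a$, we obtain

$$\Phi(W^0)=-\sum_{a\ \text{a DE}}u_a'^\top T_a(q_a)u_a'\le0.\tag{4}$$

So $\Phi(W^0)=0$, and $W^0$ is an interior minimizer. At $W^0$, the differential of $V_j$ is $C_j\,dW_j\,C_j$, where $C_j=(I+QW_j^0)^{-1}$. The gradient vanishes in every symmetric direction, including the off-diagonal ones. Hence

$$\hat M_j=C_jM_jC_j\qquad\text{for every }j.\tag{5}$$

*Step 4: from moments to the law.* Return to finite $N$, and let $U$ list only the DE. Let $P_j$ and $Z_j$ be the matrices of signals and scores of the $N_j$ examples in class $j$. Put $E_j=Z_j-P_jU'C_j$. Identity (5), including its signal entries, gives

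$$P_j^\top E_j/N=o_P(1),\qquad E_j^\top E_j/N_j=C_j\Gamma C_j+o_P(1).$$

Let $\Pi_j$ project onto the orthogonal complement of the columns of $P_j$. The rows of $P_j$ lie in the range of $\Sigma_j$, so the nonzero eigenvalues of $P_j^\top P_j/N$ stay away from zero. Thus $\|E_j-\Pi_jE_j\|_F^2=o_P(N)$.

Now rotate the nuisance rows of class $j$, in all spaces at once, by a Haar orthogonal matrix $O_j$ that fixes the columns of $P_j$. This preserves the law of the data. It also leaves every class matrix unchanged, and hence all eigenvectors and factors. The new score matrix is $P_jU'C_j+O_jE_j$.

Let $\Xi_j$ be an independent standard Gaussian matrix. Given the data, $O_j\Pi_jE_j$ has the law of

$$\Pi_j\Xi_j(\Xi_j^\top\Pi_j\Xi_j)^{-1/2}(E_j^\top\Pi_jE_j)^{1/2}.$$

Up to $o_P(\sqrt N)$ in Frobenius norm, the new score matrix can therefore be represented as

$$P_jU'C_j+\Xi_j(C_j\Gamma C_j)^{1/2}.$$

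Apply the law of large numbers to $\varphi$, uniformly over bounded sets of the two coefficient matrices. This gives the first claim, and (5) gives the second. ∎

We record three consequences for a single space at any limit point. They use $q_kw_{kj}c_{kj}=1-c_{kj}$.

$$\sum_j\pi_j(1-c_{kj})+\mu_kq_k=\alpha,\tag{6}$$

$$q_kT_k=\sum_j(1-c_{kj})\Sigma_j+\mu_kq_kI\succeq0,\qquad T_ku_k'=0,\tag{7}$$

$$\sum_j(1-c_{kj})c_{lj}(M_j)_{kl}+\mu_kq_k\langle u_k,u_l\rangle=0.\tag{8}$$

Equation (6) is the root equation. Equation (7) follows from admissibility and equality in (4). Equation (8) follows from $u_l^\top H(w_k,\mu_k)u_k=0$ and (5).

### A.3 Proof of Theorem 3

Add Theorem 2, for a countable convergence-determining family of test functions, to the statements in Step 2. At each limit point, the calibrated training law and the fresh law then converge to the same law, that of $(\zeta,\ U'^\top x+\Gamma^{1/2}\xi)$ with $\xi$ an independent standard Gaussian vector.

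Pass to a subsequence on which the trusted sets are constant and the ratios of the normalizing constants converge in $[0,\infty]$. Retention is a finite Boolean combination of events $|h_k|>s|h_l|$, each within one space. It suffices to show that $h_k-sh_l$ has no atoms, for every real $s$ and all $k\ne l$.

The signal has a density and the nuisance is Gaussian. An atom therefore requires $u_k-su_l\to0$, and hence $s=\pm1$. In that case the $k$th and $l$th diagonal entries agree in both $\hat M_k$ and $M_k$, and they are positive. Then (5) gives $c_{kk}=c_{lk}$, contradicting (3). ∎

The same argument applies without calibration, with the fresh projections multiplied by $C_{\tilde y}$.

### A.4 Proof of Theorem 1

There is no signal, so $(M_j)_{kl}=\langle u_k,u_l\rangle/K$. Substituting (6) into (8) gives

$$\Big[\alpha-\frac1K\sum_j(1-c_{kj})(1-c_{lj})\Big]\langle u_k,u_l\rangle=0.$$

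Taking $k=l$ shows that each vector $(1-c_{kj})_j$ has squared norm $K\alpha$. These vectors are distinct by (3), so the bracket is positive for $k\ne l$. Thus the $u_k$ are orthogonal in the limit, and the fresh projections are independent standard Gaussians.

By (2), $\gamma_{kj}=1/(K-1)$ in the limit. Equation (8) with $k=l$ says that $\psi'(q_k)=0$, so $\min\psi=1-\alpha$. For each $q>0$, $\psi(q)$ is strictly decreasing in $\lambda_k$. Hence $\lambda_k$ has the same value for all classes and all limit points.

We may therefore write $c_{kk}=1+a$ and $c_{kj}=1-b$ for $j\ne k$, with $a>0$ and $b\ge0$. Section A.3 gives the stated limit with $\kappa=(1+a)/(1-b)$.

Put $s=\sqrt{K\alpha}$. We have $a^2+(K-1)b^2=s^2$. Equation (6) gives $(K-1)b\le a+s^2$, with equality if $\epsilon=0$. Therefore

$$(s-a)(s+a)=(K-1)b^2\le b(a+s^2)\le b(1+s)(s+a).$$

This yields $1+a\ge(1+s)(1-b)$, that is, $\kappa\ge1+s$.

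If $\epsilon=0$, the numbers $(c_{kj})_j$ have mean $1-\alpha$ and variance $\alpha(1-\alpha)$. Hence

$$1+a=(1-\alpha)\big(1+t_0\sqrt{K-1}\big),\qquad1-b=(1-\alpha)\big(1-t_0/\sqrt{K-1}\big).$$

For $K=2$, the limit is $\frac2\pi\arctan\frac{1+t_0}{1-t_0}=\frac12+\frac2\pi\arctan t_0$. Finally, $\arctan t_0=\arcsin\sqrt\alpha$. ∎

### A.5 Proof of Theorem 4

Let $x$ consist of the first two coordinates of $z$, scaled to have unit second moments. Then

$$\Sigma_\pm=\frac12\begin{pmatrix}1&\pm\beta\\\pm\beta&1\end{pmatrix}.$$

Consider $u_+$ at a limit point, and put $\omega=\|u_+'\|$. By (3) and (6), $c_{+\pm}=(1-\alpha)(1\pm t)$ for some $t\in(0,1)$. The matrix in (7) is

$$(1-\alpha)\begin{pmatrix}t_0^2&-t\beta\\-t\beta&t_0^2\end{pmatrix}.$$

Thus $t\beta\le t_0^2$. If $\omega>0$, equality holds and $u_+'$ is parallel to $(1,1)$. In either case $(M_\pm)_{++}=(1\pm\beta\omega^2)/2$, and (8) becomes

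$$t_0^2-t^2=\beta t(1-t_0^2)\,\omega^2.$$

So $t\le t_0$, with equality exactly when $\omega=0$. These relations force the stated values of $t$ and $\omega$. The same holds for $u_-$, with the direction $(1,-1)$.

The vectors $u_\pm$ belong to distinct eigenvalues of the pencil $(A_+,A_-)$, so $(\hat M_j)_{+-}=0$ for both $j$. By (5), $\langle u_+,u_-\rangle=\sum_j(M_j)_{+-}=0$. Their signal parts are orthogonal, so their nuisance parts are orthogonal too.

Given $y=+1$, the fresh projections are therefore $h_\pm=(X_1\pm X_2)/\sqrt2$, up to sign. Given $y=-1$, replace $X_2$ by $-X_2$. For both eigenvectors, the projection onto the Euclidean unit vector is $\sigma h_\pm/\sqrt n$, where

$$n=1-\omega^2(m_1^2+m_2^2)/2.\tag{9}$$

By Section A.3, a clean training example with label $+1$ is retained with limiting probability

$$\mathbb P\big((1+t)|X_1+X_2|>(1-t)|X_1-X_2|\big)=F(t).$$

Replacing $X_2$ by $-X_2$ gives $1-F(-t)$ for a mislabeled example. The label $-1$ is symmetric, and Bayes' formula gives the precision. Calibration removes the factors $1\pm t$. ∎

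### A.6 Proof of Proposition 5

By symmetry, take the target class $+1$.

*Part 1.* We have $c_{++}=1/(1-2q)$ and $c_{+-}=1/(1+2q\lambda)$. Solving for $\lambda$ with the values from Section A.5 gives

$$\lambda=\frac{1+t_0^2+(b+t_0^2/b)}{1+t_0^2-(b+t_0^2/b)},\qquad b=\max\{\beta,t_0\}.$$

This increases with $b\ge t_0$. By Section A.4, it also covers pure noise, with $b=t_0$.

In space $r$, we have $t_0=1/10$ and $b\le1/5$, so $\lambda^r\le63/38$. In space $s$, we have $t_0=1/7$, so $\lambda^s=16/9>63/38$.

The fresh cross moments between the spaces vanish. By (5), so do the training cross moments. The limiting two-dimensional pencil is thus diagonal, with ratios $\lambda^r$ and $\lambda^s$, and $s$ wins. After calibration, the ratios are $(1+\beta\omega^2)/(1-\beta\omega^2)$ for $r$ and $1$ for $s$.

*Part 2.* Take $\theta^r=\pi/2$, choose $\theta^s$ so that $m_2^s=9/10$, and choose the common $\alpha$ so that $t_0^2=\frac34\rho^2$. We compute the large-$N$ limits as $(\rho,\sigma)\to(0,0)$. The strict inequalities below then persist for small positive $\rho$ and $\sigma$.

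In this limit, $m_1^r,m_2^r,m_1^s\to1$, and

$$t^r/\rho\to\tfrac34,\qquad t^s/\rho\to\tfrac56,\qquad(\omega^r)^2\to\tfrac14,\qquad(\omega^s)^2\to\tfrac2{27}.$$

Conditional independence gives

$$\mathbb E[h^rh^s\mid\tilde y=\pm1]=\tfrac12\omega^r\omega^s\big[m_1^rm_1^s+m_2^rm_2^s\pm\rho(m_1^rm_2^s+m_2^rm_1^s)\big].$$

Let $\chi=\sqrt{361/21600}$. By (5), the training moments of $(h^r,h^s)$ satisfy

$$\hat M_++\hat M_-\to S=\begin{pmatrix}1&\chi\\\chi&1\end{pmatrix},\qquad\frac{\hat M_+-\hat M_-}{\rho}\to\Delta=\begin{pmatrix}7/4&31\chi/12\\31\chi/12&26/15\end{pmatrix}.$$

TSS uses the top eigenvector of $(\Delta,S)$. Let $\ell$ be its eigenvalue. The matrix $\ell S-\Delta$ is positive semidefinite of rank one. By (9), the squared ratio of the TSS coefficients of $r$ and $s$ is

$$\frac{\ell-\Delta_{ss}}{\ell-\Delta_{rr}}\cdot\frac{n^r}{n^s},\qquad\text{where }\frac{n^s}{n^r}\to\frac{2519}{2025}\in\Big(\frac65,\frac54\Big).$$

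Since $\det(\frac{11}6S-\Delta)=\frac1{120}-\frac9{16}\chi^2<0$, we have $\ell>11/6$. The first factor is then below $6/5$, and $s$ wins.

After calibration, $\Delta$ has diagonal entries $1/4$ and $1/15$ and off-diagonal entry $\chi$. Now $\frac12S-\Delta\succ0$, so $1/4<\ell<1/2$. The first factor exceeds $26/15$, and $r$ wins. ∎
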